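# CIRCUMVENTING THE PRICE OF STABILITY: ADVICE WITHOUT OBEDIENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network design with fair cost-sharing, the best pure Nash equilibrium can cost $\Theta(\log n)$ times the optimum, even if the $n$ players tolerate paying any constant factor $\rho>1$ more than a best response. Known advertising methods for steering dynamics toward good states rely on players who follow advice whatever it costs them. We show that both obstacles disappear when the tolerance applies to *expected* cost. In directed networks, with or without player weights, the worst-case price of stability of $\rho$-approximate equilibria is exactly $\rho/(\rho-1)$ for mixed Nash equilibria and exactly $\rho\ln(\rho/(\rho-1))$ for coarse correlated equilibria. At a tolerance of one percent, the second ratio is below $4.67$.

In unweighted games, simple uncoupled dynamics approach both ratios in polynomial time from any initial state, in expected time-averaged cost relative to an advertised solution. In the first dynamics, every move is a $\rho$-approximate best response in expectation. In the second, the campaign has a public random intensity and every player has vanishing $\rho$-approximate regret. Each ratio is optimal among dynamics with the same incentive guarantee. We also give bounds for competing campaigns and for weighted congestion games of polynomial growth, and we prove that party affiliation games have a sharp threshold at $\rho=2$.

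**Key words.** game theory, dynamics in games, network design, price of stability, approximate equilibria

**AMS subject classifications.** 68Q25, 91A10, 91A26, 91A43

## 1. Introduction.

Two numbers are commonly used to describe the cost of selfish behavior. The *price of anarchy* compares the worst equilibrium of a game with the social optimum, and the *price of stability* compares the best one. They are far apart in *fair cost-sharing games*, where each of $n$ players picks a path in a directed graph and the users of an edge divide its cost equally. Here the first ratio is $n$ and the second is the harmonic number $H_n$ [4].

Balcan, Blum, and Mansour [6] asked how self-interested players could move from the bad end of this range to the good end. They proposed that a planner advertise a good solution. If players try their advertised actions with a constant probability $\alpha$, then natural dynamics reach states within a logarithmic or polylogarithmic factor of the optimum.

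That assumption can ask a great deal of the players. Suppose that each commuter may drive at cost $1$ or share a bus of total cost $k$, and that everyone currently drives. A commuter who boards the empty bus with probability $\alpha$ pays at least $\alpha k$ times his best-response cost in expectation. Yet a commuter who considers only actions within a factor $\rho<k$ of the best will never board.

This leads to the question we study: *how well can a population do if no player is ever willing to pay, in expectation, more than $\rho$ times what selfish play would cost him?* We think of $\rho$ as slightly larger than $1$. Such a player needs no faith in the planner, since his guarantee holds for bad advice too.

It would be natural to hope for a ratio of $O(\log n)$. The answer turns out to be a constant, and we determine it exactly. The starting observation is that what matters is the fraction of his *expenditure* that a player devotes to the advice, however rarely he follows it. By following with probability inversely proportional to its current cost, a player can make this fraction $1-1/\rho$ while losing only a factor $\rho$. But the followers together can never pay more than the cost of the advertised network. This caps the expenditure of the whole population.

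### 1.1. Our results.

For $\rho>1$ let
$$M=\frac{\rho}{\rho-1},\qquad \Lambda=\rho\ln\frac{\rho}{\rho-1}.$$
Our main result determines the worst-case price of stability of approximate equilibria in fair cost-sharing games (Theorem 13).

| $\rho$-approximate equilibrium | Price of stability | $\rho=1.1$ | $\rho=1.01$ |
|---|---|---|---|
| pure Nash (unweighted, from [4]) | $\Theta(\log n)$ | unbounded | unbounded |
| mixed Nash | exactly $M$ | $11$ | $101$ |
| coarse correlated | exactly $\Lambda$ | $2.63\ldots$ | $4.66\ldots$ |

The two new upper bounds allow arbitrary player weights and arbitrary sets of resources as actions. The lower bounds hold in unweighted single-sink networks. Both constants are also attained by dynamics in which a player knows only his own advised action and the costs of his own actions.

We begin with the random-order dynamics of [6], requiring every move to be a $\rho$-approximate best response in expectation. In unweighted games, one memoryless rule brings the expected time-averaged cost within a factor $(1+\delta)M$ of the advertised cost, from any state and in polynomial time (Theorem 4). No dynamics made of such moves can guarantee less than $M$, even under central control (Theorem 5).

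The same analysis handles $K$ competing campaigns, a setting proposed for study in [6]. For $\rho\le2$ the ratio is $KM$ against the best combination of their suggestions. If each player has at most $K$ actions, no planner is needed at all (Theorem 6).

For party affiliation games we find a threshold (Theorem 7). Every $\rho>2$ gives the ratio $\rho/(\rho-2)$ on all graphs. For $\rho<2$ there are instances on which every admissible dynamics stays a factor $\Omega(n^2)$ from optimal for exponential time, with high probability.

We then consider simultaneous play, where a player cares about his cumulative cost. The planner announces a random *intensity* in each round, and a player follows the advice when the intensity exceeds a private counter of his past losses. This gives the ratio $\Lambda$, up to a vanishing additive term (Theorem 9). The dependence on $1/(\rho-1)$ thus improves exponentially. Meanwhile no player pays more than $\rho$ times what the proposals of his own learning algorithm would have cost, plus a sublinear term, whatever the others do.

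Finally, for weighted congestion games whose total resource costs are nondecreasing and grow with exponent at most $\gamma\geq 1$, we obtain the ratio $M^\gamma$. It holds both for bandit learning and for approximate mixed equilibria (Theorems 11 and 12). Polynomial latencies of degree $d$ have $\gamma=d+1$, whereas their exact price of stability is $\Omega(d/\ln d)^{d+1}$ even for mixed equilibria [12].

Our constant bounds for dynamics concern time averages, and an individual realized move may be expensive. The first row of the table shows that a constant bound is impossible for dynamics that settle at a pure approximate equilibrium.

### 1.2. Related work.

*Advertising.* The closest work is that of Balcan, Blum, and Mansour [6], from which we take the advertising framework and the two main classes of games. For fair cost-sharing they prove a ratio of $O((\log n)/\alpha)$ in their basic model, a polylogarithmic ratio in their learn-then-decide model, and a constant ratio when each source-sink pair has many players. For party affiliation games they find a threshold at $\alpha=1/2$. Beyond consensus games, their positive results need conditions on the graph or on the advertised solution. Balcan et al. [7] treat covering and packing games. In these models the probability of following advice is bounded below regardless of its cost.

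*Approximate equilibria.* Albers and Lenzner [3] show that optimal networks in undirected single-source games are $H_n$-approximate equilibria and that this is tight. For weighted players, Chen and Roughgarden [11] and Giannakopoulos and Poças [17] give trade-offs for pure equilibria in which the bounds depend logarithmically on the weights. Approximate equilibria under increasing latencies are studied in [12, 13]. We know of no earlier bound for directed cost-sharing in which both the tolerance and the cost ratio are constant. Our lower bounds use a rescaling of the harmonic instance of Anshelevich et al. [4].

*Other ways to guide dynamics.* Charikar et al. [9] obtain a polylogarithmic ratio in undirected single-sink games that start empty. Chawla et al. [10] obtain a logarithmic ratio in broadcast games with centrally scheduled improving moves. Buchbinder et al. [8] obtain logarithmic guarantees in covering games from subsidies financed by a small tax. Our players can be viewed as paying such a tax through their own randomization, without any transfers. Singh and Brown [23] use approximate best responses to avoid poor equilibria in welfare maximization games.

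*Techniques.* Choosing an option with probability inversely proportional to its cost goes back at least to Pitt's vertex cover algorithm [21]. It also appears in online facility location [19] and in bandit learning [1]. Exploration within a multiplicative budget is the theme of conservative bandits [24], and approximate regret is studied by Foster et al. [15]. The counters of section 4 are virtual queues, and we use the standard quadratic drift argument for them [20].

### 1.3. Organization.

Section 2 fixes notation. Section 3 analyzes random-order dynamics, and section 4 analyzes learning under simultaneous play. Section 5 derives the price of stability, and section 6 lists open questions. The lower bounds for cost-sharing are proved in Appendix A.

## 2. Preliminaries.

A game has players $1,\dots,n$, finite action sets $\mathcal S_i$, and nonnegative costs $\mathtt{cost}_i(s)$. The social cost is $\mathtt{cost}(s)=\sum_i\mathtt{cost}_i(s)$, and its minimum is $\mathbf{OPT}$. Throughout, $\rho>1$ and $\epsilon=\rho-1$, so that $M=1+1/\epsilon$ and $\Lambda=\rho\ln M$.

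A distribution over joint actions is a *$\rho$-coarse correlated equilibrium* if
$$\mathbf E[\mathtt{cost}_i(s)]\le\rho\,\mathbf E[\mathtt{cost}_i(s_i',s_{-i})]\qquad\text{for all }i\text{ and all }s_i'\in\mathcal S_i.$$
It is a *$\rho$-mixed equilibrium* if it is also a product distribution, and a *$\rho$-pure equilibrium* if it is a point mass. For each notion, the price of stability of a game is the least expected social cost of such an equilibrium, divided by $\mathbf{OPT}$. For a class of games we take the supremum.

### 2.1. Classes of games studied.

In a *weighted congestion game*, actions are subsets of a finite set $E$ of resources, such as paths in a graph. Player $i$ has weight $w_i>0$, and the load $x_e$ is the total weight of the users of $e$. Resource $e$ has a nondecreasing total cost $g_e(x_e)$, with $g_e(0)=0$, which is divided in proportion to weight:
$$\mathtt{cost}_i(s)=\sum_{e\in s_i}\frac{w_i}{x_e}\,g_e(x_e),\qquad \mathtt{cost}(s)=\sum_e g_e(x_e).$$
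The game has *growth exponent* $\gamma\ge1$ if $g_e(tx)\le t^\gamma g_e(x)$ for all $e$, all $x>0$, and all $t\ge1$. It is *unweighted* if all weights equal $1$.

A *fair cost-sharing game* has $g_e(x)=c_e$ for $x>0$. These games have growth exponent $1$, as do all games with concave $g_e$. Cost-sharing with linear delays has exponent $2$. Latencies $g_e(x)/x$ that are polynomials of degree $d$ with nonnegative coefficients give exponent $d+1$.

An unweighted game has Rosenthal's potential [22],
$$\Phi(s)=\sum_e\sum_{k=1}^{x_e}\frac{g_e(k)}k.$$
Inserting a player raises $\Phi$ by exactly that player's cost, so a unilateral move changes $\Phi$ by the change in the mover's cost. The following standard bound [4] follows from $g_e(x)/x\le g_e(k)/k\le g_e(x)/k$ for $k\le x$.

LEMMA 1. *In an unweighted game of growth exponent $1$, $\mathtt{cost}(s)\le\Phi(s)\le H_n\,\mathtt{cost}(s)$.*

In a *party affiliation game*, the players are the vertices of a simple graph with signed edges, and each picks one of two colors. A positive edge is violated if its endpoints differ, and a negative edge is violated if they agree. A player pays the number of violated edges at his vertex. For these games only, we follow [6] in adding $1$ to the social cost. *Consensus games* have only positive edges, and *cut games* have only negative edges.

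## 3. The rational advertising model.

Play starts at an arbitrary state $s^0$. At each step a player $i$ is chosen uniformly at random, independently of the past. He draws a new action from a distribution, which we call his *move*. Let $m$ be the expected cost of the move against the current actions of the others, and let $b$ be the cost of a best response.

The move is *$\rho$-rational* if $m\le\rho b$. A dynamics is $\rho$-rational if every move is $\rho$-rational after every history. Moves may depend on the entire game, on past play, and on messages from a planner. Our lower bounds apply to all such dynamics. Our main upper bounds use the rule in Figure 1.

> The planner advertises a joint action $s^{ad}$ once. When player $i$ is chosen:
>
> 1. He computes the current cost $a$ of $s_i^{ad}$ and the cost $b$ of a best response.
> 2. If $a\le\rho b$, he plays $s_i^{ad}$.
> 3. Otherwise he plays $s_i^{ad}$ with probability $\epsilon b/(a-b)$, and a best response with the remaining probability.

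FIG. 1. *The rational advertising rule.*

DEFINITION 1. *A move of expected cost $m$* funds *an action at rate $\beta$ if $pa\ge\beta m$, where $p$ is the probability of the action and $a$ is its cost.*

LEMMA 2. *The move in Figure 1 has expected cost $m=\min(a,\rho b)$. It is $\rho$-rational and funds $s_i^{ad}$ at rate $1/M$.*

*Proof.* If $a\le\rho b$, then $m=a=pa$. Otherwise $m=b+p(a-b)=\rho b$, and $pa\ge p(a-b)=\epsilon b=m/M$. ∎

### 3.1. Cost-sharing games.

The argument sketched in the introduction needs care. Funding concerns what a player pays at the moment he moves, while the cost of the advertised network limits what all followers pay at one common moment. We connect the two by keeping a second potential, for the followers alone.

For a joint action $s^*$ of positive cost, let
$$T_0(s^*)=\left\lceil nH_n\ln\left(1+\frac{\Phi(s^0)}{\mathtt{cost}(s^*)}\right)\right\rceil .$$
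This is polynomial in the length of the input.

LEMMA 3. *Consider an unweighted game of growth exponent $1$ and a joint action $s^*$ of cost $C>0$. Suppose that every move of every player $i$ funds $s_i^*$ at rate $\beta\in(0,1]$. Then for all $\delta>0$, $t\ge T_0(s^*)$, and $T\ge3nH_n/\delta$,*
$$\frac1T\sum_{u=t}^{t+T-1}\mathbf E[\mathtt{cost}(s^u)]\le(1+\delta)\frac C\beta
\qquad\text{and}\qquad
\mathbf E[\Phi(s^t)]\le\frac{3H_nC}{\beta}.$$

*Proof.* For a set $A$ of players, let $\Psi(A)$ be the potential of the configuration in which the members of $A$ play according to $s^*$ and everyone else is absent. Then $0\le\Psi(A)\le\Phi(s^*)\le H_nC$.

Condition on a history ending in state $s$. Put $A=\{i:s_i=s_i^*\}$ and
$$\psi_i=\Psi(A\cup\{i\})-\Psi(A\setminus\{i\}).$$
Thus $\psi_i$ is what $i$ would pay for $s_i^*$ if only $A\cup\{i\}$ were present. Let $a_i=\mathtt{cost}_i(s_i^*,s_{-i})$. We have
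$$\psi_i\ge a_i\qquad\text{and}\qquad\sum_{i\in A}\psi_i\le C. \tag{3.1}$$
The first inequality holds because $g_e(x)/x$ is nonincreasing. The second holds because its left side is the social cost of $A$ alone and $g_e$ is nondecreasing.

Let $m_i$ be the expected cost of the move that $i$ would make, and let $p_i$ be the probability that it selects $s_i^*$. If $i$ is chosen, the expected changes in $\Phi$ and $\Psi$ are $m_i-\mathtt{cost}_i(s)$ and $(p_i-\mathbf 1_{i\in A})\psi_i$, respectively. Define
$$V=\Phi-\Psi/\beta.$$
By (3.1) and the funding condition, $p_i\psi_i\ge\beta m_i$. Averaging over $i$ therefore gives
$$n\,\mathbf E[\Delta V]=\sum_i\Big(m_i-\frac{p_i\psi_i}\beta\Big)-\mathtt{cost}(s)+\frac1\beta\sum_{i\in A}\psi_i\le\frac C\beta-\mathtt{cost}(s). \tag{3.2}$$

Write $B=H_nC/\beta$, so that $\Phi-B\le V\le\Phi$. Lemma 1 gives $\mathtt{cost}(s)\ge V/H_n$, and so (3.2) implies
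$$\mathbf E[V_{u+1}]-B\le\Big(1-\frac1{nH_n}\Big)\big(\mathbf E[V_u]-B\big).$$
For $t\ge T_0(s^*)$ we obtain
$$\mathbf E[V_t]\le B+e^{-t/(nH_n)}\Phi(s^0)\le B+C\le2B.$$
Hence $\mathbf E[\Phi(s^t)]\le3B$. Finally, summing (3.2) over $T$ steps and using $V\ge-B$ yields
$$\sum_{u=t}^{t+T-1}\mathbf E[\mathtt{cost}(s^u)]\le\frac{TC}\beta+3nB\le(1+\delta)\frac{TC}\beta .\qquad∎$$

THEOREM 4. *Consider an unweighted fair cost-sharing game, or more generally an unweighted game of growth exponent $1$, and advice $s^{ad}$ of positive cost. Under the $\rho$-rational rule of Figure 1, the following hold for every initial state and every $t\ge T_0(s^{ad})$.*

(a) *The expected average cost over any $T\ge 3nH_n/\delta$ steps starting at time $t$ is at most $(1+\delta)M\,\mathtt{cost}(s^{ad})$.*

(b) *If the players switch to best-response dynamics at time $t$, then the exact pure Nash equilibrium that they eventually reach has expected cost at most $3MH_n\,\mathtt{cost}(s^{ad})$.*

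*Proof.* By Lemma 2 we may apply Lemma 3 with $\beta=1/M$. This gives (a). For (b), best responses never increase $\Phi$, and $\mathtt{cost}\le\Phi$. ∎

In undirected networks the planner can advertise a $2$-approximate Steiner forest [2]. Part (a) then gives a constant factor over $\mathbf{OPT}$ with polynomial computation throughout.

The constant $M$ cannot be improved. We prove the following in Appendix A.

THEOREM 5. *For all $\rho>1$ and $\delta>0$ there is an unweighted single-sink fair cost-sharing game in which every $\rho$-rational dynamics, from every initial state, satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbf E[\mathtt{cost}(s^t)]\ge(M-\delta)\,\mathbf{OPT}.$$

#### 3.1.1. Extensions.

Lemma 3 puts no restriction on how the rest of a player's expenditure is used. A player can therefore fund several suggestions at once without knowing which of them is good.

THEOREM 6. *Consider an unweighted game of growth exponent $1$ with $\mathbf{OPT}>0$. The following bounds hold for the expected average cost over the time windows of Lemma 3.*

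(a) *Let $\rho\le2$, and let each player hold a fixed list of $K$ suggested actions. There is a $\rho$-rational rule with average cost at most $(1+\delta)KM\,\mathtt{cost}(s^*)$, where $s^*$ is the cheapest joint action that can be assembled from the lists.*

(b) *Suppose that each player has at most $K$ actions and receives no advice. Choosing each action with probability inversely proportional to its current cost is $K$-rational and gives average cost at most $(1+\delta)K\cdot\mathbf{OPT}$.*

*Proof.* In both parts, a player with $b=0$ plays a best response. Then $m=0$, so every action is funded at every rate. Assume now that $b>0$.

For (a), let $a_k$ be the current cost of suggestion $k$. Play it with probability $\epsilon b/(Ka_k)$, and play a best response with the remaining probability. The $K$ probabilities sum to at most $\epsilon\le1$, and $m\le\epsilon b+b=\rho b$. The expected expenditure on each suggestion is at least $\epsilon b/K\ge m/(KM)$.

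For (b), all actions receive the same expected expenditure, so each is funded at rate $1/K$. That common expenditure is at most $b$, so $m\le Kb$. Lemma 3 completes both parts. ∎

*Remarks.* Taking the lists in (a) to be the entire action sets gives an advice-free rule for every $\rho\in(1,2]$. This is consistent with the lower bound for noisy best response in [6, Appendix C], whose instance has $n$ actions per player.

A linear dependence on $K$ is needed for computational reasons. Vertex cover in a $K$-uniform hypergraph is a fair cost-sharing game in which each hyperedge is a player choosing one of its $K$ vertices. For fixed $K\ge3$, this problem is NP-hard to approximate within $K-1-\delta$ [14].

### 3.2. Consensus games, cut games, and party affiliation games.

In these games a follower may suffer because his neighbors do not follow, so the cost of the advice no longer caps the followers' payments. However, each violated edge between a follower and a nonfollower is charged to both. This suggests that funding at a rate above $1/2$, which corresponds to $\rho>2$, should suffice.

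THEOREM 7. (a) *Let $\rho>2$. In every party affiliation game and from every initial state, the rule of Figure 1 satisfies*
$$\frac1T\sum_{t<T}\mathbf E[\mathtt{cost}(s^t)]\le(1+\delta)\frac\rho{\rho-2}\,\mathtt{cost}(s^{ad})\qquad\text{for all }T\ge\frac{2n^3}\delta .$$

(b) *Fix $1<\rho<2$. For all large even $n$ there are a consensus game with $\mathbf{OPT}=1$ and an initial state with the following property. Under every $\rho$-rational dynamics, with probability $1-e^{-\Omega(n)}$, the cost remains $\Omega(n^2)$ for $e^{\Omega(n)}$ steps.*

*Proof.* (a) Let $C(s)=\sum_i\mathtt{cost}_i(s)$ and $\kappa=1-2/\rho$. The number of violated edges, $\Phi=C/2$, is an exact potential. Let $D$ be the sum of the degrees of the vertices whose colors differ from $s^{ad}$.

Fix a state. Let $a_i,b_i,m_i$ be the quantities of Lemma 2 for player $i$, and let $q_i$ be the probability that his move rejects the advice. Each neighbor that differs from $s^{ad}$ adds at most $1$ to $a_i$, so
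$$\sum_ia_i\le C(s^{ad})+D. \tag{3.3}$$

We claim that $a_i-q_i\deg(i)\ge\kappa m_i$. If $q_i=0$, this holds because $m_i=a_i$. Otherwise the best response is the other color, so $\deg(i)=a_i+b_i$ and $m_i=\rho b_i$. In that case
$$a_i-q_i\deg(i)=(1-q_i)a_i-q_ib_i=m_i-2q_ib_i\ge\kappa m_i.$$

The claim and (3.3) give
$$n\,\mathbf E[\Delta D]=\sum_iq_i\deg(i)-D\le C(s^{ad})-\kappa\sum_im_i.$$
Also $n\,\mathbf E[\Delta\Phi]=\sum_im_i-C(s)$. Thus $V=\kappa\Phi+D$ satisfies
$$n\,\mathbf E[\Delta V]\le C(s^{ad})-\kappa C(s).$$
Since $0\le V\le2n^2$, the expected average of $C$ over $T$ steps is at most $(C(s^{ad})+2n^3/T)/\kappa$. Adding $1$ gives the stated bound.

(b) Take two cliques of size $N=n/2$, one initially red and the other blue. Since $\epsilon<1$, we can fix $\mu\in(0,1/4)$ so small that
$$\mu':=\frac{\epsilon\mu(1+\mu)}{1-4\mu}<\mu .$$
Join the cliques by a $k$-regular bipartite graph, where $k=\lfloor\mu^2N\rfloor$. Call a vertex *changed* if its color differs from its initial color. Call a state *divided* if each clique has at most $\mu N$ changed vertices. In a divided state at least $Nk-2\mu Nk=\Omega(n^2)$ edges are violated.

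In such a state, a player's initial color costs at most $(\mu+\mu^2)N$, and the other color costs at least $N-1-\mu N$. For $N\ge1/\mu$ the difference is at least $(1-4\mu)N$. A $\rho$-rational move therefore selects the other color with probability at most $\mu'$.

Generate the moves from independent uniform variables $U_t\in[0,1]$, selecting the other color when $U_t$ is below its probability. Call a vertex *marked* if it has moved and its latest move had $U_t<\mu'$. Up to and including the first state that is not divided, every changed vertex is marked.

Given the order of the movers, the marks at any fixed time are independent, each with probability at most $\mu'$. By Hoeffding's inequality and a union bound, the probability of leaving the divided states within $T$ steps is at most $2Te^{-2(\mu-\mu')^2N}$. Taking $T=\lfloor e^{(\mu-\mu')^2N}\rfloor$ completes the proof. ∎

In these games, best responses never increase the social cost. Switching to best-response dynamics at a uniformly random time below $T$ thus yields an exact pure equilibrium that satisfies the bound of part (a) in expectation.

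## 4. A learning-based model.

A $\rho$-rational player settles his account at every move. He cannot use what he saves when many others follow the advice to pay for following it when few do. We now allow this, and we show that it lowers the ratio from $M$ to $\Lambda$.

### 4.1. The model.

All players act simultaneously in rounds $t=1,\dots,T$. Costs are scaled so that $\mathtt{cost}_i(s)\in[0,1]$. Each player has a *default algorithm* of his choice, which proposes an action $o_i^t$ on the basis of the past and of private randomness. The *$\rho$-regret* of player $i$ is
$$\mathbf E\Big[\sum_t\mathtt{cost}_i(s^t)\Big]-\rho\min_{s_i'}\mathbf E\Big[\sum_t\mathtt{cost}_i(s_i',s^t_{-i})\Big].$$

Figure 2 describes the dynamics. It uses the distribution function
$$G(x)=\frac{\rho x}{1+x},\qquad0\le x\le1/\epsilon,$$
which increases from $0$ to $1$.

> The planner advertises $s^{ad}$. Each player has a counter $\lambda_i^1=0$ and uses a step size $\eta>0$. In round $t$:
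>
> 1. The default algorithms propose actions $o_i^t$.
> 2. The planner announces an intensity $\tau^t$, drawn from $G$ independently of everything so far.
> 3. Player $i$ plays $s_i^{ad}$ if $\lambda_i^t<\tau^t$, and he plays $o_i^t$ otherwise.
> 4. He computes $r_i^t=\mathtt{cost}_i(s^t)-\rho\,\mathtt{cost}_i(o_i^t,s_{-i}^t)$ and sets $\lambda_i^{t+1}=\max(0,\lambda_i^t+\eta r_i^t)$.

FIG. 2. *Advertising with random intensity.*

### 4.2. Fair cost-sharing.

The heart of the analysis is a statement about a single round. The distribution $G$ is chosen so that, whatever the counters are, all terms coming from resources outside the advertised solution have nonpositive expectation.

LEMMA 8. *Consider a weighted fair cost-sharing game. Fix any counters $\lambda_i\ge0$ and any proposals $o_i$. Let $s(\tau)$ and $r_i(\tau)$ be the outcome of steps 3 and 4 at intensity $\tau$. Then*
$$\mathbf E_{\tau\sim G}\Big[\mathtt{cost}(s(\tau))+\sum_i\lambda_ir_i(\tau)\Big]\le\Lambda\,\mathtt{cost}(s^{ad}).$$

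*Proof.* The expression in brackets equals
$$\sum_i\Big[(1+\lambda_i)\,\mathtt{cost}_i(s(\tau))-\rho\lambda_i\,\mathtt{cost}_i(o_i,s_{-i}(\tau))\Big]. \tag{4.1}$$
Call player $i$ a follower if $\lambda_i<\tau$. A nonfollower plays $o_i$, so his term is $(1-\epsilon\lambda_i)\,\mathtt{cost}_i(s(\tau))$. Call a resource *inside* if $s^{ad}$ uses it, and *outside* otherwise. We split every cost in (4.1) accordingly.

*Inside resources.* Discard the negative terms of the followers. Each remaining payment is multiplied either by $1+\lambda_i<1+\tau$ or by $1-\epsilon\lambda_i\le1$. The payments for inside resources total at most $\mathtt{cost}(s^{ad})$. The inside contribution is therefore at most $(1+\tau)\,\mathtt{cost}(s^{ad})$, and
$$\mathbf E[1+\tau]=\int_0^{1/\epsilon}(1+x)\frac{\rho}{(1+x)^2}\,dx=\rho\ln(1+1/\epsilon)=\Lambda .$$

*Outside resources.* Let $h_i(\tau)$ be the outside part of $\mathtt{cost}_i(o_i,s_{-i}(\tau))$. Followers use no outside resources, and the set of followers grows with $\tau$. The load that the other players put on any outside resource is thus nonincreasing in $\tau$, and so $h_i$ is nondecreasing. The outside contribution of player $i$ is
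$$(1-\epsilon\lambda_i)\,h_i(\tau)\,\mathbf 1_{\tau\le\lambda_i}-\rho\lambda_i\,h_i(\tau)\,\mathbf 1_{\tau>\lambda_i}.$$
If $\lambda_i\ge1/\epsilon$, this is never positive. Otherwise, by the monotonicity of $h_i$, its expectation is at most
$$h_i(\lambda_i)\Big[(1-\epsilon\lambda_i)G(\lambda_i)-\rho\lambda_i\big(1-G(\lambda_i)\big)\Big]
=h_i(\lambda_i)\Big[(1+\lambda_i)G(\lambda_i)-\rho\lambda_i\Big]=0.\qquad∎$$

THEOREM 9. *Consider a weighted fair cost-sharing game with player costs in $[0,1]$, and arbitrary default algorithms.*

(a) *A player $i$ who uses the rule of Figure 2 satisfies*
$$\sum_{t=1}^T\mathtt{cost}_i(s^t)\le\rho\sum_{t=1}^T\mathtt{cost}_i(o_i^t,s_{-i}^t)+\frac1{\epsilon\eta}+1$$
*for every advice, every sequence of intensities in $[0,1/\epsilon]$, and every behavior of the other players.*

(b) *If the planner and all players act as in Figure 2, then*
$$\frac1T\sum_{t=1}^T\mathbf E[\mathtt{cost}(s^t)]\le\Lambda\,\mathtt{cost}(s^{ad})+\frac{n\rho^2\eta}2 .$$

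*Proof.* Note that $-\rho\le r_i^t\le1$.

(a) If $\lambda_i^t\ge1/\epsilon$, the player uses his proposal, so $r_i^t\le0$. By induction the counter never exceeds $1/\epsilon+\eta$. Since $\lambda_i^{t+1}\ge\lambda_i^t+\eta r_i^t$, we get
$$\eta\sum_tr_i^t\le\lambda_i^{T+1}\le1/\epsilon+\eta,$$
which is the claim.

(b) We have $(\lambda_i^{t+1})^2\le(\lambda_i^t)^2+2\eta\lambda_i^tr_i^t+\eta^2\rho^2$. Summing over $t$ and using $\lambda_i^1=0$ gives
$$\sum_t\lambda_i^tr_i^t\ge-\eta\rho^2T/2.$$
The intensity in round $t$ is independent of that round's counters and proposals. Hence Lemma 8 gives
$$\mathbf E[\mathtt{cost}(s^t)]\le\Lambda\,\mathtt{cost}(s^{ad})-\sum_i\mathbf E[\lambda_i^tr_i^t].$$
Averaging over $t$ proves (b). ∎

*Remarks.* Take $\eta=1/\sqrt T$. Suppose that players observe the costs of all their actions and use Hedge [16] as the default algorithm. Hedge has expected regret $O(\sqrt{T\log|\mathcal S_i|})$, so for fixed $\rho$ each player has $\rho$-regret $O(\sqrt{T\log(2|\mathcal S_i|)})$. The additive term in (b) is $O(n/\sqrt T)$. When actions are paths, the algorithm of [18] is a polynomial-time substitute for Hedge.

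In an unweighted game, the additive term becomes a factor $1+\delta$ after polynomially many rounds. Indeed, an action containing a resource with $c_e>n\,\mathtt{cost}(s^{ad})$ always costs more than the advised action, so players may discard it. All remaining player costs are at most $n|E|\,\mathtt{cost}(s^{ad})$, and we can scale by this quantity.

### 4.3. Weighted congestion games.

For general resource costs we return to the idea of funding. The cap on the followers' payments now takes the following form.

LEMMA 10. *In a weighted congestion game of growth exponent $\gamma$, let $s$ and $s^*$ be joint actions that agree on a set $A$ of players. Then*
$$M\sum_{i\in A}\mathtt{cost}_i(s)\le\frac{M^\gamma}\gamma\,\mathtt{cost}(s^*)+\Big(1-\frac1\gamma\Big)\mathtt{cost}(s).$$

*Proof.* Fix a resource with total cost function $g$. Let $x$ and $y$ be its loads under $s$ and $s^*$, and let $z\le\min(x,y)$ be the load due to $A$. If $z=0$, the members of $A$ pay nothing for it. Otherwise they pay $(z/x)g(x)$. The inequality $u\le u^\gamma/\gamma+1-1/\gamma$, applied to $u=Mz/x$, gives
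$$M\frac zx\,g(x)\le\frac{M^\gamma}\gamma\Big(\frac zx\Big)^\gamma g(x)+\Big(1-\frac1\gamma\Big)g(x).$$
By the growth condition and monotonicity, $(z/x)^\gamma g(x)\le g(z)\le g(y)$. Summing over resources proves the lemma. ∎

Consider the following *budget rule*. Player $i$ keeps two totals, $P_i$ and $Q_i$, both initially zero. If $P_i\le\epsilon Q_i$, he plays $s_i^{ad}$ and adds the resulting cost to $P_i$. Otherwise he consults his default algorithm, plays its proposal, and adds the resulting cost to $Q_i$. This rule needs no public signal and uses only the player's realized costs.

THEOREM 11. *Consider a weighted congestion game of growth exponent $\gamma$ with player costs in $[0,1]$. A player who uses the budget rule pays at most $\rho Q_i+1$ in total. If all players use it, with arbitrary default algorithms, then every realization of play satisfies*
$$\frac1T\sum_{t=1}^T\mathtt{cost}(s^t)\le M^\gamma\,\mathtt{cost}(s^{ad})+\frac{\gamma n}T.$$

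*Proof.* By induction, $-\epsilon\le P_i-\epsilon Q_i\le1$ at all times. The upper bound gives $P_i+Q_i\le\rho Q_i+1$. The lower bound gives $P_i+Q_i\le MP_i+1$.

Let $X=\sum_t\mathtt{cost}(s^t)=\sum_i(P_i+Q_i)$. Applying Lemma 10 in each round to the players who follow the advice, we obtain
$$X\le n+M\sum_iP_i\le n+\frac{M^\gamma}\gamma\,T\,\mathtt{cost}(s^{ad})+\Big(1-\frac1\gamma\Big)X.$$
Rearranging proves the claim. ∎

Suppose that the default is a no-regret bandit algorithm [5], run only in the rounds in which it is consulted. Then $\mathbf E[Q_i]$ exceeds the expected cost of any fixed action in those rounds by at most $o(T)$. Since costs in the other rounds are nonnegative, the player has $\rho$-regret at most $o(T)$.

## 5. The price of stability of approximate equilibria.

We now derive the static results. They need no potential function, and they apply to weighted games that have no pure equilibrium.

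THEOREM 12. *For every $\rho>1$, every weighted congestion game of growth exponent $\gamma$ has a $\rho$-mixed equilibrium of expected cost at most $M^\gamma\cdot\mathbf{OPT}$.*

*Proof.* Let $s^*$ be optimal, and extend costs to mixed profiles by taking expectations. For a mixed profile $\sigma$, let $F_i(\sigma)$ be the set of mixed actions $\pi$ of player $i$ that satisfy
$$\mathtt{cost}_i(\pi,\sigma_{-i})\le\rho\min_{s_i'}\mathtt{cost}_i(s_i',\sigma_{-i})$$
and
$$\mathtt{cost}_i(\pi,\sigma_{-i})\le M\,\pi(s_i^*)\,\mathtt{cost}_i(s_i^*,\sigma_{-i}).$$
This set is nonempty by Lemma 2, applied to the expected costs of the actions. Both conditions are linear in $\pi$ and continuous in $(\pi,\sigma)$. Hence $\prod_iF_i$ has convex values and a closed graph, and Kakutani's theorem gives a fixed point $\sigma$.

The first condition says that $\sigma$ is a $\rho$-mixed equilibrium. Draw $s$ from $\sigma$ and let $A=\{i:s_i=s_i^*\}$. The second condition, independence, and Lemma 10 give
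$$\mathbf E[\mathtt{cost}(s)]\le M\,\mathbf E\Big[\sum_{i\in A}\mathtt{cost}_i(s)\Big]\le\frac{M^\gamma}\gamma\mathbf{OPT}+\Big(1-\frac1\gamma\Big)\mathbf E[\mathtt{cost}(s)].$$
The bound follows. ∎

THEOREM 13. *For every $\rho>1$, the price of stability of fair cost-sharing games is exactly $\rho/(\rho-1)$ for $\rho$-mixed equilibria and exactly $\rho\ln(\rho/(\rho-1))$ for $\rho$-coarse correlated equilibria. This holds for the class of all weighted fair cost-sharing games, and also for the subclass of unweighted directed single-sink networks.*

*Proof.* The first upper bound is Theorem 12 with $\gamma=1$.

For the second, scale the costs into $[0,1]$ and run Figure 2 for $T$ rounds with optimal advice, with $\eta=1/\sqrt T$, and with Hedge as the default algorithm. Let $\sigma_T$ be the distribution of the joint action in a uniformly random round. By Theorem 9, $\sigma_T$ violates each equilibrium inequality by at most $o(1)$, and its expected cost is at most $\Lambda\cdot\mathbf{OPT}+o(1)$. Any limit point of $(\sigma_T)$ is the desired equilibrium.

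The lower bounds are Lemmas 15 and 16 in Appendix A. ∎

It follows that the ratio in Theorem 9 is optimal. Under any dynamics in which all players have $\rho$-regret at most $o(T)$, every limit point of the distributions $\sigma_T$ is a $\rho$-coarse correlated equilibrium. No such dynamics can therefore guarantee a ratio below $\Lambda$.

## 6. Discussion and conclusions.

In fair cost-sharing, any fixed tolerance in expected cost is enough to replace obedience, and it gives a better worst-case guarantee than even the best exact equilibrium. The guarantee depends on how players keep their accounts. It is exactly $M$ if each move must be justified separately, and exactly $\Lambda$ if only the total matters. In party affiliation games a small tolerance per move does not suffice, and the critical value is $2$.

Several questions remain. The price of stability of approximate *correlated* equilibria lies between $\Lambda$ and $M$, and we do not know its value. We do not know whether the constant bound in Theorem 4 holds at each fixed time after polynomially many steps. We have not shown that $M^\gamma$ is tight for $\gamma>1$, and a random intensity may improve it. The case $\rho=2$ of Theorem 7 is also open.

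## Appendix A. Lower bounds.

All the bounds use the following version of the instance of [4]. Fix $0<c<1/16$. Player $i\in\{1,\dots,n\}$ can reach the common sink by a private edge of cost $v_i=c/i$. Alternatively, he can take a free edge to a hub and then a shared edge of cost $1$, the *bus*. Users of the bus are called *riders*. Since $0<\mathbf{OPT}\le1$, it suffices to bound the social cost from below.

If $c<1/\rho$, a $\rho$-pure equilibrium has no riders. Indeed, among $k\ge1$ riders, the one of largest index pays $1/k$ and has a private edge of cost at most $c/k$. Every $\rho$-pure equilibrium thus costs $cH_n$, which gives the first row of the table in section 1.1.

Suppose that the bus has expected cost $a_i$ for player $i$, that he rides with probability $p_i$, and that his expected cost is at most $\rho v_i$. Then
$$p_i(a_i-v_i)\le\epsilon v_i. \tag{A.1}$$
Write $\xi=\sqrt c$ and $\epsilon'=\epsilon/(1-2\xi)$. The next lemma says that nearly all payments for the bus must come out of the tolerance of the players who use private edges.

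LEMMA 14. *Let $x>0$. Suppose that $a_i\in[1/(2x),2/x]$ and $p_i\in[0,1]$ satisfy (A.1) for every $i$. Let $z_1,\dots,z_n\in[0,1]$ have sum $x$, and put $R=\sum_i(1-z_i)v_i$. Then*
$$\sum_ip_ia_i\le2\xi+\epsilon'(R+\xi).$$

*Proof.* The players with $i\le\xi x$ contribute at most $\xi x\cdot2/x=2\xi$. For $i>\xi x$ we have $v_i\le\xi/x\le2\xi a_i$, so (A.1) gives $p_ia_i\le\epsilon'v_i$. Finally,
$$\sum_{i>\xi x}v_i\le R+\sum_{i>\xi x}z_iv_i\le R+\xi.\qquad∎$$

*Proof of Theorem 5.* Let $L=1-\xi+(1-2\xi)/\epsilon'$, which tends to $M$ as $c\to0$. Let $x$ be the number of riders, and set $H_0=0$. We claim that if $n$ is large enough, then after every history
$$n\,\mathbf E[\Delta H_x]\le\epsilon'\big(\mathtt{cost}(s)-L\big). \tag{A.2}$$
Every $\rho$-rational move satisfies (A.1).

Suppose first that $x\ge1$. Then $a_i=1/x$ for riders and $a_i=1/(x+1)$ for the others. Let $z_i$ indicate whether $i$ currently rides, so that $\mathtt{cost}(s)=1+R$. If $i$ moves, the expected change in $H_x$ is $(p_i-z_i)a_i$. By Lemma 14,
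$$n\,\mathbf E[\Delta H_x]=\sum_ip_ia_i-1\le2\xi-1+\epsilon'(R+\xi)=\epsilon'(1+R-L).$$

If $x=0$, then $a_i=1$ and $\mathtt{cost}(s)=cH_n$. By (A.1), the left side of (A.2) is $\sum_ip_i\le\epsilon cH_n/(1-c)$. Since $\epsilon/(1-c)<\epsilon'$, this is at most $\epsilon'(cH_n-L)$ for large $n$. This proves (A.2).

Summing (A.2) over $T$ steps shows that the expected average cost is at least $L-nH_n/(\epsilon'T)$. The theorem follows by choosing $c$ small and then $n$ large. ∎

LEMMA 15. *For every $\delta>0$ there are $c$ and $n$ such that every $\rho$-mixed equilibrium has expected cost at least $M-\delta$.*

*Proof.* Let $p_i$ be the probability that $i$ rides. Put $x=\sum_ip_i$ and $R=\sum_i(1-p_i)v_i$, and let $x_0=\max(2,\ln(1/\xi))$. If $x\le x_0$, the expected cost is at least $R\ge cH_n-cx_0$, which exceeds $M$ for large $n$.

Suppose that $x>x_0$. Let $Y_i$ be the number of riders other than $i$. Then $a_i=\mathbf E[1/(1+Y_i)]$ and $x-1\le\mathbf E[Y_i]\le x$. Jensen's inequality gives $a_i\ge1/(1+x)\ge1/(2x)$. By independence,
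$$a_i=\int_0^1\mathbf E[y^{Y_i}]\,dy\le\int_0^1e^{-(1-y)(x-1)}\,dy\le\frac1{x-1}\le\frac2x .$$

The sum $\sum_ip_ia_i$ is the expected total payment for the bus. It equals the probability that the bus is used, which is at least $1-e^{-x}\ge1-\xi$. Lemma 14 with $z_i=p_i$ now gives $R\ge(1-3\xi)/\epsilon'-\xi$. The expected social cost is therefore at least
$$1-2\xi+\frac{1-3\xi}{\epsilon'},$$
which tends to $M$ as $c\to0$. ∎

LEMMA 16. *For every $\delta>0$ there are $c$ and $n$ such that every $\rho$-coarse correlated equilibrium has expected cost at least $\Lambda-\delta$.*

*Proof.* For $0<y\le n$ define
$$u(y)=\max\{1,\;M(y/n)^c\}.$$
The function $u$ is nondecreasing, with $u(n)=M$. The function $u(y)/y^c$ is nonincreasing, and hence so is $u(y)/y$. Also $u'(y)\le c\,u(y)/y$ wherever the derivative exists.

In an equilibrium, $\mathbf E[\mathtt{cost}_i(s)]\le\rho v_i$. Multiplying by $u(i)-1\ge0$ and summing gives
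$$\mathbf E[\mathtt{cost}(s)]\ge\mathbf E\Big[\sum_iu(i)\,\mathtt{cost}_i(s)\Big]-\rho\sum_i(u(i)-1)v_i. \tag{A.3}$$

We claim that for large $n$, every joint action satisfies
$$\sum_iu(i)\,\mathtt{cost}_i(s)\ge(1-2c)M. \tag{A.4}$$
With no riders, the sum is at least $cH_n\ge M$. Suppose that there are $k\ge1$ riders. Since $u$ is nondecreasing, they contribute at least
$$\frac1k\sum_{i\le k}u(i)\ge\frac{u(k)}k\sum_{i\le k}\Big(\frac ik\Big)^c\ge\frac{u(k)}{1+c}\ge(1-c)\,u(k).$$
Since $u(y)/y$ is nonincreasing, the other $n-k$ players contribute at least
$$\sum_{i>k}\frac{c\,u(i)}i\ge\int_k^n\frac{c\,u(y)}y\,dy-\frac{c\,u(k)}k\ge M-u(k)-c\,u(k).$$
The total is at least $M-2c\,u(k)\ge(1-2c)M$, which proves (A.4).

The last sum in (A.3) is a Riemann sum for a continuous function that vanishes near $0$. For fixed $c$ and $n\to\infty$, it converges to
$$\int_{M^{-1/c}}^1\frac{c\,(My^c-1)}y\,dy=M-1-\ln M.$$
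Since $\rho(M-1)=M$, inequalities (A.3) and (A.4) give
$$\mathbf E[\mathtt{cost}(s)]\ge\rho\ln M-2cM-o(1).$$
Choosing $c$ small and then $n$ large completes the proof. ∎
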